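# On the large-sample limits of the Wasserstein GAN gradient penalty and the noise needed for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the critic problem of a Wasserstein GAN with gradient penalty computes from two samples of size $n$ in $\mathbb R^d$, $d\ge2$, perturbed by noise of size $h\ge 0$. There are three different limits, separated by the thresholds $n^2h^{d-2}\asymp1$ and $n^2h^{d-1}\asymp1$. For distinct densities, the population value is recovered if and only if $n^2h^{d-1}\to\infty$. Without noise and for $d\ge3$, the limit is a regularized transport cost over signed couplings. Under a small-ball condition it is reached at the dimension-free rate $n^{-1/2}$.

## 1 Introduction

Wasserstein GANs [2] compare two distributions through a critic that should be 1-Lipschitz. The usual implementation, WGAN-GP [8], replaces this constraint by a penalty on the gradient along segments joining real and generated points. Experiments show that the result can be far from the Wasserstein distance [11, 17], which raises the question of what is being computed.

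Milne and Nachman [12] answered this for population densities: the value is a congested transport cost. A critic trained on finite samples, however, is penalized only on finitely many segments. In this document we find the large-sample limit of that problem. It differs from the population value, and we find exactly how much noise must be added to the data to remove the difference.

### 1.1 Organization of this document

Section 2 poses the problem. Section 3 states the results and treats noiseless samples. Sections 4 and 5 prove matching upper and lower bounds. Sections 6 and 7 discuss consequences and what remains open.

### 1.2 Relation to literature

The closest work is [12], which treats the one-sided penalty for measures with densities. Generalization results such as [3] concern a class of critics fixed in advance, whereas here the regularizer itself depends on the sample. We know of no earlier identification of its limit.

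Petzka, Fischer and Lukovnikov [13] motivated the one-sided penalty by quadratically regularized transport and also considered difference-quotient penalties. Parametric rates for ordinary quadratically regularized transport are studied in [7]. Adding noise to both samples was proposed in [1, 16].

Our proof has the two halves of a $\Gamma$-convergence argument. This scheme is used for point clouds in [6] and for modified training measures in [15], which also notes the convergence of the WGAN-GP interpolation measure. That energies on thin sets see only tangential gradients is classical [4]. The uncovered region in Section 4.3 resembles the vacant set of Poisson cylinders [19], and we control it with Ráth's tree counting [14].

## 2 The gradient penalty on a training set

Fix $\lambda>0$ and put $\psi(q)=\lambda(|q|-1)_+^2$ for scalar or vector $q$. This function is convex and its gradient is $2\lambda$-Lipschitz.

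**Definition 1** (Penalized value). Let $\mu,\nu$ be compactly supported probability measures. Take $X\sim\mu$, $Y\sim\nu$ and $T\sim U[0,1]$ independent. Put $Z_t=(1-t)X+tY$ and $Z=Z_T$, and let $\sigma$ be the law of $Z$. Define
$$F(u)=\mathbf E\big[u(X)-u(Y)-\psi(\nabla u(Z))\big],\qquad \mathcal G(\mu,\nu)=\sup_{u\in C^\infty}F(u).$$

Any class of critics that is locally dense in $C^1$ gives the same value. If $\sigma$ has a density, mollification shows that Lipschitz critics do too.

The original penalty of [8] is two-sided. The classical sawtooth relaxation [5] shows that this makes no difference to the value.

**Lemma 1** (Two penalties, one value). *Replacing $\psi(q)$ by $\lambda(|q|-1)^2$ does not change $\mathcal G(\mu,\nu)$.*

*Proof.* The two-sided penalty is larger, which gives one inequality. For the other, fix $u$ and tile space by small cubes with $\sigma$-null boundaries. If the gradient $q$ of $u$ at the centre of a cube has $|q|<1$, choose $s_-<0<s_+$ with $|q+s_\pm e_1|=1$. On that cube add a sawtooth in $z_1$ with slopes $s_\pm$ and corners on $\sigma$-null hyperplanes. Cut it off near the boundary and smooth the corners.

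The perturbation can be made uniformly small, with gradient at most 3, and with the prescribed slopes outside a set of arbitrarily small $\sigma$-mass. As the cubes shrink, the two-sided objective of the new critic tends to $F(u)$. ∎

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent. Let $\mu_n,\nu_n$ be the two empirical measures convolved with the uniform law on the ball of radius $h=h_n\ge0$. Write $F_n,\sigma_n$ for the corresponding objects in Definition 1, and
$$V_n=\mathcal G(\mu_n,\nu_n).$$

**Problem 1** (Consistency of the gradient penalty). For which sequences $h_n\to0$ does $V_n$ converge to $\mathcal G(\mu,\nu)$? What does it converge to without noise?

## 3 A framework with three limits

### 3.1 Formulation

**Assumption 1** (Regular data). The set $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, open and convex. The measures $\mu,\nu$ are carried by $\Omega$ and have densities with values in $[1/M,M]$ there.

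Write $r=|Y-X|$ and $\theta=(Y-X)/r$.

**Definition 2** (Directional and pairwise values).
$$\mathcal D(\mu,\nu)=\sup_{u\in C^\infty}\mathbf E\big[u(X)-u(Y)-\psi(\theta\cdot\nabla u(Z))\big],$$
$$\mathcal Q(\mu,\nu)=\sup_{f\in L^2(\mu),\ g\in L^2(\nu)}\mathbf E\Big[f(X)-g(Y)-\psi\Big(\frac{f(X)-g(Y)}r\Big)\Big].$$

We have $\mathcal G\le\mathcal D$ because $|\theta\cdot q|\le|q|$, and $\mathcal D\le\mathcal Q$ by Jensen's inequality in $T$.

Call each segment $[X_i,Y_j]$ an *edge* and its $h$-neighbourhood a *tube*. Set
$$\gamma=n^2h^{d-2},\qquad\kappa=n^2h^{d-1},$$
with $\gamma=n^2$ when $d=2$, even if $h=0$. Up to constants, a tube crosses $\gamma$ unrelated tubes and a point is covered by $\kappa$ tubes.

### 3.2 Main Theorem

**Theorem 2** (Three limits). *Under Assumption 1, let $h_n\to0$. Then $V_n$ converges in mean to*

1. *$\mathcal Q(\mu,\nu)$ if $\gamma\to0$;*
2. *$\mathcal D(\mu,\nu)$ if $\gamma\to\infty$ and $\kappa\to0$;*
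3. *$\mathcal G(\mu,\nu)$ if $\kappa\to\infty$.*

*Moreover, $\mathcal D<\mathcal Q$ if $d\ge3$. If $\mu\ne\nu$, then $\mathcal G<\mathcal D$, and $V_n\to\mathcal G(\mu,\nu)$ in probability if and only if $\kappa\to\infty$.*

Without noise, the limit is therefore $\mathcal D$ in the plane and $\mathcal Q$ in higher dimensions. In the latter case it is positive even when $\mu=\nu$.

The next result does not need densities.

**Theorem 3** (A dimension-free rate). *Let $h=0$, and let $\mu,\nu$ give no mass to any two-dimensional affine plane. Suppose that almost surely $r\le D$, $\mathbf E[r^{-4}\mid X]\le B$ and $\mathbf E[r^{-4}\mid Y]\le B$. Then*
$$\mathbf E|V_n-\mathcal Q(\mu,\nu)|\le C(\lambda,D,B)\,n^{-1/2}.$$

### 3.3 Background and notation

We realize $(X,Y)$ as $(X_I,Y_J)$, with independent uniform indices $I,J$. For independent $\xi,\xi'$ uniform on the unit ball, put
$$\tilde Z_t=Z_t+h\big((1-t)\xi+t\xi'\big),\qquad\tilde Z=\tilde Z_T.$$
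Given the sample, $\tilde Z_0$, $\tilde Z_1$ and $\tilde Z$ have laws $\mu_n$, $\nu_n$ and $\sigma_n$. The density $k_t$ of $(1-t)\xi+t\xi'$ is supported in the unit ball. Uniformly in $t$, it is bounded above, and bounded below on the ball of radius $1/4$.

The densities of $\sigma$ and, for $h>0$, of $\sigma_n$ are denoted $p$ and $p_n$. Constants $c,C>0$ never depend on $n$ or $h$. Expanding the square gives
$$\operatorname{Var}\Big(\frac1{n^2}\sum_{i,j}H(X_i,Y_j)\Big)\le\frac{\mathbf E\,\mathbf E[H|X]^2+\mathbf E\,\mathbf E[H|Y]^2}{n}+\frac{\mathbf EH^2}{n^2}.\tag{1}$$
By truncation, such averages converge in mean whenever $H$ is integrable.

**Lemma 4** (Random segments). *Under Assumption 1, fix $\delta\in(0,1/4)$.*

(a) *The densities of $Z_t$ are uniformly bounded, and $p$ is bounded below on compact subsets of $\Omega$. The law of $\theta$ given $Z$ has no atoms. For $t\in[\delta,1-\delta]$, the density of $Z_t$ given either endpoint is at most $M\delta^{-d}$.*

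(b) *The segment $[X,Y]$ passes within $s\le1$ of a fixed point $z$ with probability at most $Cs^{d-1}$. For the part $t\in[\delta,1-\delta]$, this also holds given either endpoint.*

(c) *Let $1\le\Lambda\le1/s$. The unconditional bound in (b) improves to $Cs^{d-1}/\Lambda$ if we also require an endpoint within $2/\Lambda$ of $z$, or an angle at most $1/\Lambda$ with a fixed line.*

(d) *If $\zeta_n$ are uniformly bounded and $\zeta_n\to\zeta$ in $L^1(\mathbb R^d)$, then $\zeta_n(\tilde Z)-\zeta(Z)\to0$ in $L^2$.*

*Proof.* The map $(X,Y)\mapsto(Z_t,Y-X)$ has Jacobian one, so its image has density at most $M^2$. This change of variables and scaling give (a).

On the event in (b), $|Z_t-z|\le2s$ for a set of $t$ of measure at least $cs$. Integrating the density bounds over $t$ proves (b). In (c), either the direction of $Y-X$ is restricted, or $\min(t,1-t)\,r\le4/\Lambda$ for these $t$. Each condition confines $(t,Y-X)$ to a set of volume at most $C/\Lambda$.

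Part (d) follows from (a) and continuity of translations in $L^1$. ∎

### 3.4 The pairwise problem

The convex conjugate of $\psi$ is $\psi^*(q)=|q|+q^2/(4\lambda)$.

**Proposition 5** (Signed couplings). *Suppose Assumption 1 holds with $d\ge3$, or the hypotheses of Theorem 3 hold. Then $\mathcal Q$ has a bounded maximizer $(f,g)$, and*
$$\mathcal Q=\min\Big\{\mathbf E\Big[r|\rho|+\frac{r^2\rho^2}{4\lambda}\Big]:\ \mathbf E[\rho|X]=\mathbf E[\rho|Y]=1\Big\},\tag{2}$$
*where $\rho=\rho(X,Y)$ is integrable and may change sign. The minimum is attained at $\rho=\psi'((f-g)/r)/r$. In the first case $\mathcal D<\mathcal Q$.*

*Proof.* Let $r\le D$. In both cases $\mathbf E[r^{-2}|X]$ and $\mathbf E[r^{-2}|Y]$ are bounded. Normalize $\mathbf Eg=0$, so that $\mathbf E(f-g)^2=\mathbf Ef^2+\mathbf Eg^2$. The objective is then concave, upper semicontinuous and coercive on $L^2\times L^2$. It has a maximizer of norm at most $C(\lambda,D)$.

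Differentiating in bounded directions gives $\mathbf E[\rho|X]=\mathbf E[\rho|Y]=1$ for the stated $\rho$. Since $|\psi'(q)-2\lambda q|\le2\lambda$, it follows that
$$|f(x)|\le D^2\int\frac{|g(y)|}{|x-y|^2}\,d\nu(y)+\frac{D^2}{2\lambda}+D,$$
and symmetrically for $g$. Under the hypotheses of Theorem 3, Cauchy–Schwarz bounds $f,g$ in terms of $\lambda,D,B$. Under Assumption 1, $|z|^{-2}$ is locally in $L^q$ for some $q>1$, and finitely many applications of Young's convolution inequality give boundedness.

Fenchel's inequality $\rho(f-g)-\psi((f-g)/r)\le\psi^*(r\rho)$ holds for every $\rho$, with equality for the stated one. This proves (2).

Finally, $\mathcal D$ is at most the supremum defining $\mathcal Q$ restricted to $f=g$, which is attained by the same argument. If $\mathcal D=\mathcal Q$, some pair $(f,f)$ maximizes $\mathcal Q$, and is therefore bounded. Then for almost every $x$,
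$$1=\mathbf E[\rho\mid X=x]\le C\,(f(x)-\operatorname{ess\,inf}f),$$
which is impossible. ∎

*Proof of Theorem 3.* Almost surely no four sample points are coplanar, so edges meet only at common endpoints. We claim that
$$V_n=\mathcal Q(\mu_n,\nu_n).\tag{3}$$
Jensen's inequality gives "$\le$". Conversely, prescribe values at the sample points. Take a critic that is constant on a small ball around each point and, on a thin neighbourhood of each edge, is a smooth, almost linear function of the axial coordinate. These neighbourhoods can be chosen disjoint outside the balls. Shrinking the balls gives "$\ge$".

Take $f,g,\rho$ from Proposition 5. Both $\rho$ and $\psi((f-g)/r)$ are bounded by $Cr^{-2}$, hence are in $L^2$. Inserting $(f,g)$ in (3) and using (1) gives $\mathbf E(\mathcal Q-V_n)_+\le Cn^{-1/2}$.

For the other direction, put $\rho_{ij}=\rho(X_i,Y_j)$. With bars denoting averages, let
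$$\hat\rho_{ij}=\rho_{ij}+(1-\bar\rho_{i\cdot})+(1-\bar\rho_{\cdot j})-(1-\bar\rho).$$
All row and column averages of $\hat\rho$ equal one, and $\mathbf E(\hat\rho_{ij}-\rho_{ij})^2\le C/n$. Fenchel's inequality gives
$$V_n\le n^{-2}\sum_{i,j}\psi^*(|X_i-Y_j|\hat\rho_{ij}).$$
By Cauchy–Schwarz and (2), $\mathbf EV_n\le\mathcal Q+Cn^{-1/2}$. ∎

## 4 Upper bounds: limits of critics

From now on Assumption 1 holds and $h\to0$.

### 4.1 Compactness

Choose a smooth critic $u_n$, measurably in the sample, with $F_n(u_n)\ge V_n-1/n$ and $\int u_n\,d\nu_n=0$. The linear part of $F_n(u)$ is at most $C\int|\nabla u|\,d\sigma_n$, and $F_n(0)=0$. Hence, for every sample, $0\le V_n\le C$ and
$$\int|\nabla u_n|^2d\sigma_n\le C,\qquad\sup_t\mathbf E[u_n(\tilde Z_t)^2\mid\text{sample}]\le C.\tag{4}$$
For the second bound, note that $\tilde Z_0$ and $\tilde Z_1$ are independent given the sample. The second moments of $u_n(\tilde Z_0)$ and $u_n(\tilde Z_1)$ therefore add up to that of their difference. Integration along the segment controls this difference, and also the intermediate values of $t$.

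Now average over everything except the chosen edge:
$$U_n(X,Y,t)=\mathbf E[u_n(\tilde Z_t)\mid X,Y],\qquad G_n(X,Y,t)=\mathbf E[\nabla u_n(\tilde Z_t)\mid X,Y].$$
These are deterministic functions on a fixed space, and $\partial_tU_n=(Y-X)\cdot G_n+O(h)$ in $L^2$.

Pass to a subsequence realizing $\limsup\mathbf EV_n$ along which $U_n\rightharpoonup U$ in $L^2(\mu\otimes\nu;H^1(0,1))$ and $G_n\rightharpoonup G$ in $L^2$. Then $\partial_tU=r\,\theta\cdot G$. Jensen's inequality and weak lower semicontinuity give
$$\limsup\mathbf EV_n\le\mathcal E:=\mathbf E\big[U(X,Y,0)-U(X,Y,1)-\psi(G)\big].\tag{5}$$

**Proposition 6** (Three levels of structure).

(a) *Always $\mathcal E\le\mathcal Q$.*

(b) *If $U(X,Y,T)=\bar u(Z)$ for some function $\bar u$, then $\mathcal E\le\mathcal D$.*

(c) *If in addition $\bar G(z)=\mathbf E[G\mid Z=z]$ is the weak gradient of $\bar u$ in $\Omega$, then $\mathcal E\le\mathcal G$.*

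*Proof.* (a) For bounded $a,b$ with $\int b\,d\nu=0$, (4) gives
$$\big|\mathbf E[U_n(X,Y,0)a(X)b(Y)]\big|\le C\,\mathbf E\Big|\frac1n\sum_jb(Y_j)\Big|\to0.$$
So $U(X,Y,0)$ depends only on $X$. Likewise $U(X,Y,1)$ depends only on $Y$. Now use $\psi(G)\ge\psi(\partial_tU/r)$ and Jensen's inequality in $t$.

(b) We may assume that $B(0,2c)\subset\Omega$. For $1/2<s<1$ and $|w|\le c(1-s)$, the map $A(z)=sz+w$ sends $\overline\Omega$ into $\Omega$. Composition with $(x,y,t)\mapsto(Ax,Ay,t)$ is uniformly bounded on $L^2(\mu\otimes\nu\otimes dt)$, by Assumption 1. It tends to the identity on continuous functions as $s\to1$, and hence strongly.

Let $u_s$ be the average of $\bar u\circ A$ against a smooth density in $w$. Since $\bar u\in L^2_{\rm loc}(\Omega)$, the function $u_s$ is smooth near $\overline\Omega$. The map $A$ preserves directions, so $u_s(Z_t)\to U$ in $L^2(\mu\otimes\nu;H^1)$ and $\theta\cdot\nabla u_s(Z)\to\theta\cdot G$ in $L^2$. The directional objective of $u_s$ therefore has a limit that is at least $\mathcal E$.

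(c) Now also $\nabla u_s\to\bar G$ in $L^2(\sigma)$, and $\mathbf E\psi(\bar G(Z))\le\mathbf E\psi(G)$. ∎

### 4.2 Crossings force a single potential

Let $h>0$. Call $a(x,y,t)$ a *weight* if it is bounded, Borel, and supported in $\{|x-y|\ge\delta,\ \delta\le t\le1-\delta\}$ for some $\delta>0$. For an edge $e=[x,y]$ put
$$\sigma_e^a(z)=\int_0^1a(x,y,t)\,h^{-d}k_t\Big(\frac{z-(1-t)x-ty}h\Big)dt.$$
This function is supported in the tube of $e$, and by Lemma 4(a),
$$|\sigma_e^a|\le Ch^{1-d},\qquad\mathbf E\big[|\sigma_e^a(z)|\ \big|\ \text{either endpoint}\big]\le C.\tag{6}$$
Its mean converges boundedly and in $L^1$ to $m^a(z)=p(z)\,\mathbf E[a\mid Z=z]$.

**Proposition 7** (Gluing). *If $h>0$ and $\gamma\to\infty$, then $U(X,Y,T)$ is a function of $Z$.*

*Proof.* Take weights $a,b$ such that the lines in the support of $a$ make an angle at least $\delta$ with those in the support of $b$. Consider
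$$S_n=\frac1{n^2(n-1)^2}\,\mathbf E\sum_{e,e'}\int u_n\,\sigma_e^a\,\sigma_{e'}^b\,dz,$$
where the sum is over ordered pairs of edges with no common endpoint. We compute its limit in two ways.

Let $\Delta$ be the average of $\sigma^b_{e'}-\mathbf E\sigma_{e'}^b$ over the edges $e'$ having neither $X$ nor $Y$ as an endpoint. By (4) and Lemma 4(d),
$$S_n=\mathbf E[a\,U_n\,m^b(Z)]+\mathbf E[a\,u_n(\tilde Z)\Delta(\tilde Z)]+o(1).\tag{7}$$
Put $P(t)=\int_0^ta(X,Y,s)\Delta(\tilde Z_s)\,ds$. Integration by parts in $t$ and (4) bound the second term of (7) by $C\sup_t(\mathbf EP(t)^2)^{1/2}$.

Given $X,Y,\xi,\xi'$, the variable $P(t)$ is a centred average as in (1), with $n-1$ in place of $n$ and with kernel
$$H(e')=\int_0^ta(X,Y,s)\,\sigma^b_{e'}(\tilde Z_s)\,ds.$$
By (6), the conditional means of $|H|$ given either endpoint are bounded. By transversality, $\tilde Z_s$ spends time at most $Ch$ in the tube of $e'$, so $|H|\le Ch^{2-d}$ and $\mathbf EH^2\le Ch^{2-d}$. Therefore
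$$\mathbf EP(t)^2\le C/n+C/\gamma\to0.$$

Thus $S_n\to\mathbf E[aU\,m^b(Z)]$. Since $S_n$ is symmetric in $a$ and $b$, it also tends to $\mathbf E[bU\,m^a(Z)]$. Let $\omega=(X,Y,T)$, and let $\omega'$ be a conditionally independent copy given $Z$. Equality of the two limits says that
$$\mathbf E\big[p(Z)\,a(\omega)\,b(\omega')\,(U(\omega)-U(\omega'))\big]=0.$$
By Lemma 4(a), the two lines are almost surely not parallel. Up to a null set, that event is a countable union of products of sets on which $a$ and $b$ may be chosen freely. Hence $U(\omega)=U(\omega')$ almost surely. ∎

### 4.3 Coverage restores the full gradient

If $\kappa$ grows slowly, the tubes leave holes, and a critic can change across a hole without penalty. We show that the holes are too small for this to matter.

We use two published results. Sites of $\mathbb Z^d$ are *$*$-adjacent* if their sup-distance is one.

- **Janson [9, Theorem 10].** Let $S=\sum_iI_i$ be a sum of indicators with a dependency graph $\sim$, meaning that disjoint families with no edge between them are independent. Put $m=\mathbf ES$, $\Delta_1=\sum_{\{i,j\}:i\sim j}\mathbf EI_iI_j$ and $\Delta_2=\max_i\sum_{j\sim i}\mathbf EI_j$. Then
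$$\mathbf P(S\le m/2)\le\exp\Big(-\min\Big\{\frac{m^2}{32\Delta_1+8m},\frac m{12\Delta_2}\Big\}\Big).$$
- **Kesten [10, Lemma 2.23]; see also [18].** Let $\mathcal C\subset\mathbb Z^d$ be finite and $*$-connected. Let $\partial\mathcal C$ consist of the sites outside $\mathcal C$ that are $*$-adjacent to it and are joined to infinity by a nearest-neighbour path avoiding it. Then $\partial\mathcal C$ is nearest-neighbour connected.

Fix a compact $K\subset\Omega$ and put $\varrho=\operatorname{dist}(K,\partial\Omega)/3$. Tile space by cubic cells of side $s=h/(16\sqrt d)$, indexed by $\mathbb Z^d$.

For a cell $a$ with centre in $K$, let $I_{e,a}$ indicate that the edge $e$ passes within $h/16$ of the centre and has both endpoints at least $\varrho$ away from it. Call the cell *bad* if $\sum_eI_{e,a}$ is less than half its mean. Cells with centre outside $K$ are never bad. A *cluster* is a $*$-component of bad cells. Its size $L_{\mathcal C}$ is the side, in cells, of the smallest cube containing it.

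Computing volumes of cones gives
$$\mathbf EI_{e,a}\ge ch^{d-1},\quad\mathbf E[I_{e,a}\mid\text{either endpoint}]\le Ch^{d-1},\quad\mathbf EI_{e,a}I_{e,b}\le\frac{Ch^{d-1}}{|a-b|^{d-1}}.\tag{8}$$
For the last bound, one endpoint must lie in a double cone of aperture $C/|a-b|$ about the line through both cells, and the second bound then applies.

An edge with $I_{e,a}=1$ contributes at least $cn^{-2}h^{1-d}$ to $p_n$ throughout the cell. So $p_n\ge c$ on every cell centred in $K$ that is not bad.

**Lemma 8** (Small holes). *If $\kappa\to\infty$, then $\Theta_n:=s^d\sum_{\mathcal C}L_{\mathcal C}^{3d}$ tends to zero in mean.*

*Proof.* Say that $z\in10^k\mathbb Z^d$ is *$k$-crossed* if a $*$-path of bad cells joins the sup-norm ball of radius $10^k$ about $z$ to the sphere of radius $2\cdot10^k$.

If $z$ is $(k+1)$-crossed, there are $k$-crossed points on its spheres of radii $12\cdot10^k$ and $18\cdot10^k$. There are at most $C$ choices for this pair. Their balls of radius $2\cdot10^k$ lie inside the ball of radius $2\cdot10^{k+1}$ about $z$, and are at least $2\cdot10^k$ apart.

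Iterating, a $k$-crossed point produces a set $\mathcal T$ of $2^k$ bad cells, taken from a deterministic family of at most $C^{2^k}$ sets. For each $a\in\mathcal T$,
$$\sum_{b\in\mathcal T\setminus\{a\}}|a-b|^{1-d}\le\sum_{j\ge0}2^j10^{-j}\le C.$$

Apply Janson's inequality to $S=\sum_e\sum_{a\in\mathcal T}I_{e,a}$, joining two indicators when their edges share an endpoint. By (8),
$$m\asymp2^k\kappa,\qquad\Delta_1\le C(m+m^2/n),\qquad\Delta_2\le Cm/n.$$
So all cells of $\mathcal T$ are bad with probability at most $\exp(-c\min\{2^k\kappa,n\})$.

Only scales with $10^k\le C/h\le Cn^2$ can be crossed, and for these $2^k\le Cn^{2/3}$. Hence a point is $k$-crossed with probability at most $q_n^{2^k}$, where $q_n\to0$. The probability that a single cell is bad is also at most $q_n$.

If a cell lies in a cluster of size greater than $5\cdot10^k$, the nearest point of $10^k\mathbb Z^d$ is $k$-crossed. Summing over the $O(s^{-d})$ cells centred in $K$,
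$$\mathbf E\Theta_n\le Cq_n+C\sum_{k\ge0}10^{3dk}q_n^{2^k}\to0.\qquad∎$$

**Proposition 9** (Identification of the gradient). *If $\kappa\to\infty$, then $U=\bar u(Z)$ and $\nabla\bar u=\bar G$ weakly in $\Omega$.*

*Proof.* Since $\gamma=\kappa/h\to\infty$, Proposition 7 supplies $\bar u$.

We also have $\mathbf E\|p_n-p\|_1\to0$. Indeed, for a weight $a$, (1) and (6) bound the variance of $n^{-2}\sum_e\sigma_e^a(z)$ by $C/n+C/\kappa$. Take $a$ to be the indicator of $\{r\ge\delta,\ \delta\le t\le1-\delta\}$. The omitted expected mass vanishes as $\delta\to0$.

Fix $\varphi\in C_c^\infty(\Omega)$, and let $K$ contain a neighbourhood of its support. Work on the event $\Theta_n\le1$, on which every cluster has Euclidean diameter $O(s^{2/3})$.

*Removing the holes.* Scan each row of cells in the direction $e_1$. On meeting a bad cell, in a cluster $\mathcal C$ say, delete the stretch from that cell to the last cell of $\mathcal C$ in the row, and continue.

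The cell after the stretch belongs to $\partial\mathcal C$, since the rest of the row avoids $\mathcal C$. So does the cell before it, because by induction it is joined to infinity through cells that are not bad. The induction continues because $\partial\mathcal C$ is connected and contains no bad cell.

Let $\mathcal K_n$ be the union of the remaining cells, and put $\mathcal K_n=\emptyset$ if $\Theta_n>1$. On $\{\Theta_n\le1\}$ the deleted volume is at most $\Theta_n$. Also $p_n\ge c$ on $\mathcal K_n\cap\operatorname{spt}\varphi$, and on $\partial\mathcal C$ for every cluster with a stretch meeting $\operatorname{spt}\varphi$. Only those clusters appear below.

*Integrating by parts.* The integral $\int_{\mathcal K_n}\partial_1(u_n\varphi)$ is a sum, over stretches, of differences of the integrals of $u_n\varphi$ on the two end faces.

Let $a,b$ be the cells on either side of a stretch, and $u_a,u_b$ the averages of $u_n$ on them. The trace inequality bounds $\int_{\rm face}|u_n-u_a|$ by $C\int_a|\nabla u_n|$. The Poincaré inequality along a simple path in $\partial\mathcal C$ gives
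$$s^{d-1}|u_a-u_b|\le C\int_{\partial\mathcal C}|\nabla u_n|.$$
The function $\varphi$ changes by at most $CsL_{\mathcal C}$ between the faces. So the stretch contributes at most $CL_{\mathcal C}\int_{\partial\mathcal C}(|u_n|+|\nabla u_n|)$.

A cluster creates at most $L_{\mathcal C}^{d-1}$ stretches, and a cell lies in at most $3^d$ boundaries. Cauchy–Schwarz and (4) give
$$\Big|\int_{\mathcal K_n}(u_n\partial_1\varphi+\varphi\,\partial_1u_n)\,dz\Big|\le C\sum_{\mathcal C}L_{\mathcal C}^d\int_{\partial\mathcal C}(|u_n|+|\nabla u_n|)\le C\Theta_n^{1/2}.\tag{9}$$

*Passing to the limit.* On $\operatorname{spt}\varphi$, the function $\mathbf 1_{\mathcal K_n}/p_n-1/p$ is bounded. Its $L^1(\sigma_n)$ norm there is at most $|\operatorname{spt}\varphi\setminus\mathcal K_n|+C\|p_n-p\|_1$, which tends to zero in mean. By (4), we may therefore replace $\mathbf 1_{\mathcal K_n}dz$ in (9) by $d\sigma_n/p$.

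Taking expectations, and using Lemma 4(d) and Lemma 8, we obtain $\int(\bar u\,\partial_1\varphi+\bar G_1\varphi)\,dz=0$. The other coordinates are treated in the same way. ∎

## 5 Lower bounds: recovery sequences

Fix a smooth cutoff $\eta$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $\Pi$ denote the projection onto $\theta^\perp$.

### 5.1 Removing transverse gradients

**Proposition 10** (Sparse coverage).

(a) *If $\kappa\to0$, then $\mathbf E(\mathcal D-V_n)_+\to0$.*

(b) *If $\kappa$ is bounded and $\mu\ne\nu$, then $\liminf\mathbf EV_n>\mathcal G$.*

*Proof.* Fix a smooth vector field $\Phi$. Let $\chi=\chi_0(t)\mathbf 1\{r\ge\delta\}$, where $\chi_0$ is smooth with values in $[0,1]$, supported in $[\delta,1-\delta]$, and equal to 1 on $[2\delta,1-2\delta]$.

Relative to an edge $e=[x,y]$, decompose each point as $z=z_\tau+z^\perp$, where $z_\tau=(1-\tau)x+\tau y$ and $z^\perp$ is orthogonal to $e$. Define
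$$w_e(z)=\chi(\tau)\,\eta(|z^\perp|/h)\,\Phi(z_\tau)\cdot z^\perp,\qquad w=\sum_ew_e.$$
If $h=0$, use the width $n^{-3}$ in this formula and in the estimates below. Then $|w_e|\le Ch$ and $|\nabla w_e|\le C$. For the chosen edge $[X,Y]$,
$$\nabla w_{[X,Y]}(\tilde Z)=\chi\,\Pi\Phi(Z)+O(h).$$

Let $N_t$ count the other edges $e$ with $\tilde Z_t\in\operatorname{spt}w_e$. Any two of them form a forest together with $[X,Y]$, since the graph is bipartite. Integrating out leaves other than $X,Y$, one at a time, with Lemma 4(b) gives
$$\mathbf EN_t^2\le C(\kappa+\kappa^2).\tag{10}$$
For bounded $\kappa$, it follows that $w$ changes the linear part of $F_n$ by $O(h)$ in mean.

(a) Fix a smooth $u$ and take $\Phi=\nabla u$. By (10) and (1), $F_n(u-w)$ converges in mean to
$$\mathbf E\big[u(X)-u(Y)-\psi\big(\nabla u(Z)-\chi\,\Pi\nabla u(Z)\big)\big].$$
Let $\delta\to0$ and take the supremum over $u$.

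(b) For smooth $u$ put $J_u=\nabla\psi(\nabla u)$. We claim that
$$\mathbf E[J_u(\tilde Z)\cdot\nabla w(\tilde Z)]\to\mathbf E[\chi\,J_u(Z)\cdot\Pi\Phi(Z)].$$
The chosen edge supplies the right-hand side. Edges sharing one endpoint with it contribute $O(nh^{d-1})\to0$.

The remaining edges contribute $\int(\mathbf Ep_n)\,J_u\cdot\nabla W$, where $W=(n-1)^2\,\mathbf Ew_e$ and $\mathbf Ep_n$ denotes the density of $\tilde Z$. By Lemma 4(b), $|W|\le Ch$ and $|\nabla W|\le C$, so $\nabla W\to0$ weakly-$*$ in $L^\infty$. Since $\mathbf Ep_n\to p$ in $L^1$, the claim follows.

The Lipschitz bound on $\nabla\psi$ and (10) now give, for $\alpha>0$,
$$\liminf\mathbf EV_n\ge\liminf\mathbf EF_n(u-\alpha w)\ge F(u)+\alpha\,\mathbf E[\chi J_u\cdot\Pi\Phi]-C\alpha^2,\tag{11}$$
where $C$ does not depend on $u$.

Let $u$ run through a maximizing sequence for $F$. Along a subsequence, $J_u\rightharpoonup J$ in $L^2(\sigma)$. For smooth $\varphi$, expanding the inequality $F(u+\alpha\varphi)\le\mathcal G$ for both signs of $\alpha$ shows that
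$$\int J\cdot\nabla\varphi\,d\sigma=\int\varphi\,d(\mu-\nu).$$
Thus $J\ne0$, and $\mathbf E|\Pi J(Z)|^2>0$ by Lemma 4(a). Choose $\Phi$ close to $J$ in $L^2(\sigma)$ and $\delta$ small, so that $\mathbf E[\chi J\cdot\Pi\Phi]>0$. Pass to the limit along the maximizing sequence in (11), and take $\alpha$ small. ∎

### 5.2 Decoupling the sample points

**Proposition 11** (Rare crossings). *If $\gamma\to0$, then $\mathbf E(\mathcal Q-V_n)_+\to0$.*

*Proof.* Here $d\ge3$. Let $(f,g)$ be the bounded maximizer of Proposition 5. If $h=0$, insert it in (3). Otherwise put $R=\sqrt h$, so that
$$nR^{d-2}=\sqrt\gamma,\qquad h/R=R.$$
We construct a Lipschitz critic $v$ such that, in $L^2$,
$$v(\tilde Z_0)-f(X)\to0,\quad v(\tilde Z_1)-g(Y)\to0,\quad\nabla v(\tilde Z)-\frac{g(Y)-f(X)}r\,\theta\to0.\tag{12}$$
Since $\mathbf Er^{-2}<\infty$, this implies $F_n(v)\to\mathcal Q$ in mean.

*Step 1: bumps at the sample points.* Set $a_x=f(x)$ if $x$ is one of the $X_i$, and $a_x=g(x)$ if it is one of the $Y_j$. Let $\beta$ be 1-Lipschitz, equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$. Put
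$$\beta_{x,L}(z)=a_x\,\beta(|z-x|/L).$$
The critic will be $\sum_x\beta_{x,R}$ plus corrections along the edges.

The number of sample points other than $X,Y$ within $3R$ of $\tilde Z_t$ has second moment $O(nR^d)$. Their bumps therefore contribute $O(nR^d)$ to the mean squared values and $O(nR^{d-2})$ to the mean squared gradient. Both are negligible.

Define the *cost* of a function on an edge as the mean of its squared gradient at $\tilde Z$, given the sample and given that this edge is chosen. On an edge of length $r$, the cost of $\beta_{x,L}$ is at most $C\min\{L^{-2},(Lr)^{-1}\}$.

Leave edges with $r<20R$ uncorrected. Their expected contribution is $O(R^{d-2})$. Below, $e=[x,y]$ is a longer edge, and probabilities are conditional on its endpoints.

*Step 2: free edges.* An edge *touches* a point if it passes within $4h$ of it. The *body* of $e$ consists of its points at distance at least $R$ from both ends. A *sibling* of $e$ is another edge sharing an endpoint with it.

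A sibling touches the body only if its angle with $e$ is $O(h/R)$. This happens for some sibling with probability at most $CnR^{d-1}=C\sqrt\gamma\,R$. In that case leave $e$ uncorrected, at expected cost at most $C\sqrt\gamma/r$.

By Lemma 4(b) and a covering argument, the expected number of non-siblings touching a given piece of length $\ell\ge h$ is at most
$$C\gamma\ell.\tag{13}$$
So with probability tending to one, no other edge touches the body. Call $e$ *free* in this case.

For a free edge, let $\tau=(z-x)\cdot\theta$. Let $A_e(\tau)$ equal $a_x$ for $\tau\le2R$, equal $a_y$ for $\tau\ge r-2R$, and be linear in between. Add the correction
$$\eta(|z^\perp|/h)\,\big(A_e(\tau)-\beta_{x,R}(z)-\beta_{y,R}(z)\big)\,\mathbf 1\{R\le\tau\le r-R\}.$$
It is Lipschitz and vanishes on all other tubes. On the tube of $e$ it replaces the two bumps by $A_e$, whose gradient approaches the one required in (12).

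*Step 3: the remaining edges.* Suppose the body is touched, but not by a sibling. We treat the end $x$; the end $y$ is treated in the same way.

Let $E$ be a union of edges containing $e$. Call $(E,L)$ *admissible* if no edge outside $E$ touches a point of $E\cap\{R\le|z-x|\le4L\}$. The correction
$$(\beta_{x,L}-\beta_{x,R})\,\eta(\operatorname{dist}(\cdot,E)/h)\tag{14}$$
then vanishes on the tubes of all edges outside $E$, and on the tube of $e$ it replaces $\beta_{x,R}$ by $\beta_{x,L}$.

Let the touched point of the body nearest to $x$ be at distance in $[\ell,2\ell)$, where $\ell=2^kR$. Let $e'$ be an edge touching it. The *default choice* is $E=e$ and $L=\max\{R,\ell/5\}$. It is either admissible or makes (14) zero, and it costs at most $C/(\ell r)$.

Using the default at every scale would lose a logarithm, so we improve it when possible. Put
$$m=\min\{\ell/R,\ r/\ell\},\qquad\Lambda=m^{1/10},\qquad L=\Lambda^2\ell.$$
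Call $e'$ *generic* if its line makes an angle at least $1/\Lambda$ with that of $e$, and both its endpoints are at least $1/\Lambda$ from $x$. Use the *improved choice* $(e\cup e',L)$ if $m$ exceeds a large constant, $e'$ is generic, and this pair is admissible. We claim that
$$\mathbf P(\text{scale }\ell\text{ occurs and the default is used})\le C\gamma\ell/\Lambda.\tag{15}$$

For bounded $m$ this is (13). For large $m$ we have $10L\le\min\{r,1/\Lambda\}$. Lemma 4(c) bounds the expected number of non-generic candidates for $e'$ by $C\gamma\ell/\Lambda$.

Now condition on a generic candidate. Both $x$ and $y$ are at distance at least $c\ell/\Lambda\ge4R$ from its line. Siblings touching the body of $e$ have already been excluded. Any other obstruction to admissibility is one of three kinds, according to how many endpoints it shares with $e\cup e'$.

- *None.* As in (13), the expected number of such edges is at most $C\gamma L\le C/\Lambda$.
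- *One.* The shared endpoint is at distance at least $c\ell/\Lambda$ from the piece to be touched. The direction of the edge must therefore lie within $Ch\Lambda/\ell$ of a great-circle arc. The expected number of such edges is at most
$$Cn(h\Lambda/\ell)^{d-2}=C\sqrt\gamma\,(R\Lambda/\ell)^{d-2}\le C/\Lambda.$$
- *Two.* Such an edge is a sibling of $e$ that joins an endpoint of $e'$ to $x$ or $y$. Inside $B(x,5L)$ it is at least $1/(2\Lambda)$ from that endpoint. Its distance from the line of $e'$ is there at least $c\ell/\Lambda^2>4h$, so it is no obstruction.

Multiplying these bounds by the expected number (13) of candidates proves (15).

*Step 4: the total cost.* The improved choice costs at most $C/(Lr)$ on $e$. It also adds $\beta_{x,L}$ on the tube of $e'$. This addition vanishes near the endpoints of $e'$. Since $e'$ has length at least $1/\Lambda$, it costs at most $C\Lambda/L$, which we charge to $e$.

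At most four such additions overlap at any point of the tube of $e'$. Indeed, each is supported over an interval $e'\cap B(x,4L)$ that contains a point touched by its own edge $e$, and no point touched by a third edge. If intervals from three different edges had a common point, two of their marked points would lie on the same side of it, and one interval would contain both. So at most two edges, each with two ends, are involved.

By (13) and (15), the expected cost charged to $e$ in Step 3 is at most
$$C\sum_\ell\Big[\gamma\ell\Big(\frac1{\Lambda^2\ell r}+\frac1{\Lambda\ell}\Big)+\frac{\gamma\ell}\Lambda\cdot\frac1{\ell r}\Big]\le\frac{C\gamma}r\sum_\ell\frac1\Lambda\le\frac{C\gamma}r.$$
The last sum is over dyadic $\ell\in[R,r]$ and decays geometrically from both ends. Since $\mathbf Er^{-1}<\infty$, the total cost tends to zero. No correction changes the values within $h$ of a sample point, so (12) holds. ∎

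### 5.3 Proof of Theorem 2

For each fixed smooth $u$, $F_n(u)\to F(u)$ in mean. Thus $\mathbf E(\mathcal G-V_n)_+\to0$ in every regime. Propositions 10(a) and 11 give the corresponding lower bounds in cases 2 and 1.

The matching bounds on $\limsup\mathbf EV_n$ come from (5) and Proposition 6, together with Proposition 7 in case 2 and Proposition 9 in case 3.

Case 2 with $h=0$ can occur only for $d=2$. For a fixed sample, $V_n$ is a supremum of continuous functions of $h$, hence lower semicontinuous. By Fatou's lemma we may replace $h=0$ by an arbitrarily small positive value while decreasing $\mathbf EV_n$ by at most $1/n$. The upper bound follows.

The two bounds together give convergence in mean in all three cases. Proposition 5 gives $\mathcal D<\mathcal Q$ for $d\ge3$.

Finally, let $\mu\ne\nu$. If $\kappa\not\to\infty$, apply Proposition 10(b) along a subsequence with bounded $\kappa$. Since $V_n$ is bounded, it cannot converge to $\mathcal G$ in probability. Applying the same proposition to any sequence in case 2 gives $\mathcal G<\mathcal D$. ∎

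## 6 How to choose the noise

To recover the population problem, one needs $n^{-2/(d-1)}\ll h\ll1$. This is much less noise than the $h\gg n^{-1/d}$ needed to estimate the densities. In between, $\mu_n$ is carried by a set of vanishing volume, and yet the value is consistent.

Consistency also extends to the field $\nabla\psi(\nabla u)$, whose product with $\sigma$ plays the role of the traffic flow in [12].

**Corollary 12** (Convergence of the flow). *Let $\kappa\to\infty$, and let $u_n$ be any critics with $\mathbf E[V_n-F_n(u_n)]\to0$. For every smooth $u$,*
$$\limsup\mathbf E\int|\nabla\psi(\nabla u_n)-\nabla\psi(\nabla u)|^2\,d\sigma_n\le8\lambda\,(\mathcal G-F(u)).$$

*Proof.* A convex function with $2\lambda$-Lipschitz gradient satisfies
$$\frac{\psi(q)+\psi(q')}2-\psi\Big(\frac{q+q'}2\Big)\ge\frac{|\nabla\psi(q)-\nabla\psi(q')|^2}{16\lambda}.$$
Insert this in $V_n\ge F_n((u+u_n)/2)$ and apply Theorem 2. ∎

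Without noise, Theorem 3 shows that the value stabilizes at the parametric rate, with no restriction on the capacity of the critic. The quantity it estimates is the signed transport cost (2), which does not vanish on identical distributions.

## 7 Conclusions and further work

For distinct densities satisfying Assumption 1, Problem 1 is settled for both the one-sided and the original two-sided penalty. The results concern optimized critics, two samples of equal size and bounded noise. They do not describe a network of fixed size or the dynamics of training.

**Open Question 1.** What are the limits when $\gamma$ or $\kappa$ tends to a positive constant? For $\mu\ne\nu$ we have shown that consistency fails there, but we have not identified the limits.

**Open Question 2.** What replaces the two thresholds when the generator supplies unlimited fresh samples from a low-dimensional manifold?
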